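# Characterizing and Learning Causal DAGs under Interventions That Sometimes Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a causal DAG can be learned from *imperfect* interventions, which cut each target off from its parents with some probability and otherwise leave it alone. Yang, Katcoff and Uhler (2018) proved that perfect and general interventions identify the same equivalence class. Imperfect interventions lie between these two types, yet we show that they identify more: they determine the causal mechanism of every target. In particular, observational data and **one** experiment on all variables identify any causally minimal DAG. The result is nonparametric and does not use faithfulness. The targets, success rates and replacement densities may be unknown, and failures are not observed. For analytic densities, the only further condition is that no target is redrawn from its own observational marginal. We also give a consistent algorithm. For bounded in-degree DAGs on non-binary discrete variables with random replacement distributions, it needs polynomial time and polynomially many samples.

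## 1. Introduction

Observational data generally determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class, or MEC (Verma & Pearl, 1990). Experiments on a collection $\mathcal I$ of target sets shrink this class. Hauser & Bühlmann (2012) described the result for *perfect* interventions, which make each target independent of its causes. Yang et al. (2018) showed that *general* interventions, which alter the targets' conditional distributions arbitrarily, lead to the same class, the $\mathcal I$-MEC. In both models, an experiment that targets every variable leaves the MEC unchanged.

In their simulations, Yang et al. use a third type of intervention, meant to model a gene deletion that works in only some cells. An *imperfect* intervention acts perfectly with some probability and otherwise does nothing. It is a special case of a general intervention, and it becomes perfect as the success rate tends to one. Since both extremes identify the $\mathcal I$-MEC, it is natural to ask whether the intermediate case does too.

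We show that it does not. An imperfect experiment on a set $I$ identifies as much as separate perfect experiments on all members of $I$. We determine exactly which DAGs can explain given data, and derive a graphical characterization of the resulting equivalence classes (Section 3). The main tool is a rigidity property of bivariate densities, proved by analytic continuation. It also yields a consistent algorithm that never backtracks (Section 4).

## 2. Related Work

### 2.1 Identifiability of causal DAGs

With perfect interventions, identifying a DAG on $p$ nodes takes order $\log p$ experiments in the worst case (Eberhardt et al., 2005), or order $\log\log p$ in expectation with randomization (Hu et al., 2014). Mazaheri et al. (2026) weaken the faithfulness assumption by using $O(p^2)$ perfect interventions.

The closest antecedent is Eberhardt & Scheines (2007). Under faithfulness, they show that one experiment suffices when each target has its own independent intervention variable and these variables are *recorded*. The idea that independent switches can orient edges between targets is theirs. In the framework of Yang et al., recording the switches supplies one distribution per switch setting. We observe only the average of these distributions, with unknown weights.

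Interventions that can fail were modeled by Korb et al. (2004) and Eaton & Murphy (2007). Kumar & Sinha (2021) separate mixtures of interventions given the causal network. Kumar et al. (2024) separate mixtures of single-node interventions in linear Gaussian models and recover the usual $\mathcal I$-MEC.

Another line of work fixes the structural functions and varies the noise (Rothenhäusler et al., 2015; Montagna, 2025). The strongest nonparametric result of this kind that we know is that of Montagna & Locatello (2026). It uses two auxiliary environments, faithfulness and a variability condition. Under our different intervention model, one auxiliary environment suffices, which is the minimum possible, and faithfulness is unnecessary.

### 2.2 Causal inference algorithms

GIES (Hauser & Bühlmann, 2012) and IGSP (Yang et al., 2018) search for an $\mathcal I$-MEC. Our algorithm instead removes one sink at a time, a strategy used by Peters et al. (2014) and Montagna & Locatello (2026). Its test for sinks relaxes the invariance tests of Peters et al. (2016) and Yang et al. The finite-sample version also uses a neighborhood test in the style of Bresler et al. (2008).

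## 3. Identifiability under imperfect interventions

This section determines which DAGs are compatible with data from imperfect interventions. Variables are real-valued until Section 3.3.

### 3.1 Preliminaries

Call a density $f$ on $\mathbb R^p$ *regular* if $f$ and all its marginals $f(x_S)$ are finite, strictly positive and $C^1$. For a DAG $\mathcal G$ on $[p]$, the *mechanism* of node $i$ is
$$f_i^{\mathcal G}(x):=f(x_i\mid x_{\mathrm{pa}_{\mathcal G}(i)}).$$
Let $\mathcal M(\mathcal G)$ be the set of regular densities with $f=\prod_i f_i^{\mathcal G}$. Such an $f$ is *causally minimal* for $\mathcal G$ if each mechanism depends on each of its parent variables. This condition excludes idle edges but allows paths to cancel.

Throughout, there are no latent confounders, $\emptyset\in\mathcal I$, and $f=f^{(\emptyset)}$ is the observational density. We write $T:=\bigcup_{I\in\mathcal I}I$. The $\mathcal I$-DAG $\mathcal G^{\mathcal I}$ is obtained from $\mathcal G$ by adding, for each nonempty $I\in\mathcal I$, a vertex $\zeta_I$ with an edge to every $i\in I$.

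**Theorem 3.1** (Yang et al., 2018). *Two DAGs $\mathcal G,\mathcal H$ generate the same collections of distributions under general interventions on $\mathcal I$ if and only if $\mathcal G^{\mathcal I}$ and $\mathcal H^{\mathcal I}$ have the same skeleton and v-structures. The same criterion describes equivalence under perfect interventions.*

For all these classes to be singletons, every pair of nodes must be separated by some $I\in\mathcal I$. This requires at least $\log_2p$ nonempty targets.

**Definition 3.2.** An *imperfect intervention* on $I$ in $\mathcal G$ has *success rates* $\alpha_i\in(0,1)$ and strictly positive $C^1$ *replacement densities* $q_i$, for $i\in I$. It turns $f\in\mathcal M(\mathcal G)$ into
$$f^{(I)}(x)=\prod_{i\in I}\Big[(1-\alpha_i)f_i^{\mathcal G}(x)+\alpha_iq_i(x_i)\Big]\prod_{i\notin I}f_i^{\mathcal G}(x)=f(x)\prod_{i\in I}\Big[1-\alpha_i+\frac{\alpha_iq_i(x_i)}{f_i^{\mathcal G}(x)}\Big].\tag{1}$$
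The parameters $\alpha_i,q_i$ may differ between experiments.

Thus failures at different targets are independent, and (1) is a general intervention in the sense of Yang et al.

### 3.2 Main Results

**Definition 3.3.** Let $\mathcal N_{\mathcal I}(\mathcal G)$ be the set of collections $\{f^{(I)}\}_{I\in\mathcal I}$ of the form (1). Two DAGs are in the same *imperfect-$\mathcal I$-MEC* if these sets coincide. A DAG $\mathcal H$ *explains* $\{f^{(I)}\}_{I\in\mathcal I}$ if $f\in\mathcal M(\mathcal H)$ and each $f^{(I)}$ arises from $f$ by an imperfect intervention in $\mathcal H$, with any targets and any parameters.

We impose one condition on the true interventions. Competing explanations need not satisfy it.

**Assumption 3.4.** For $i\in I\in\mathcal I$ and $S\subseteq[p]\setminus\{i\}$, there is no nonempty open set on which $\partial_{x_i}\big[q_i(x_i)/f(x_i\mid x_S)\big]$ vanishes identically.

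If $q_i$, $f$ and the marginals of $f$ are real-analytic, this says exactly that **$q_i$ is not the observational marginal of $X_i$**. Indeed, a derivative that vanishes on an open set then vanishes everywhere. Normalization gives $q_i(x_i)=f(x_i\mid x_S)$, and averaging over $x_S$ gives $q_i(x_i)=f(x_i)$. For the converse, take $S=\emptyset$.

**Theorem 3.5.** *Let $\{f^{(I)}\}_{I\in\mathcal I}\in\mathcal N_{\mathcal I}(\mathcal G)$ satisfy Assumption 3.4. A DAG $\mathcal H$ explains this collection if and only if*
$$f\in\mathcal M(\mathcal H)\quad\text{and}\quad f_i^{\mathcal H}=f_i^{\mathcal G}\ \text{ for all } i\in T.$$

The proof rests on the following lemma, which describes when two variables look imperfectly intervened on in both causal directions.

**Lemma 3.6.** *Let $f,g$ be regular densities on $\mathbb R^2$ with $f/g$ bounded. Suppose that, for constants $\lambda,\mu>0$ and functions $b,c$,*
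$$g(y\mid x)=\lambda f(y\mid x)+b(y),\qquad g(x\mid y)=\mu f(x\mid y)+c(x).$$
*Then $g(y)=\lambda f(y)+b(y)$ and $g(x)=\mu f(x)+c(x)$. Moreover,*
$$\frac{b(y)}{\lambda f(y)}=\frac{c(x)}{\mu f(x)}\qquad\text{wherever } f(x,y)\ne f(x)f(y).$$

Call a pair $(\mu,c)$ *admissible* if it is $(1,0)$, or if it is $(1-\alpha,\alpha q)$ for a success rate $\alpha$ and a replacement density $q$. Applying Lemma 3.6 along a topological order gives the next result.

**Proposition 3.7.** *Let $g=f^{(I)}$ be given by (1), and let Assumption 3.4 hold. Suppose that, for a node $k$ and an admissible pair $(\mu,c)$,*
$$g(x_k\mid x_{-k})=\mu f(x_k\mid x_{-k})+c(x_k).\tag{2}$$

*(a) If $k\in I$, then $f_k^{\mathcal G}=f(x_k\mid x_{-k})$.*

*(b) The marginal $g(x_{-k})$ arises from $f(x_{-k})$ by an imperfect intervention on $I\setminus\{k\}$, in a DAG that depends only on $\mathcal G$ and $k$. The nodes of $I\setminus\{k\}$ keep their mechanisms, success rates and replacement densities.*

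Both statements are proved in Appendix A.1.

*Proof of Theorem 3.5.* The last expression in (1) involves the graph only through the mechanisms of the targets. This proves sufficiency.

For necessity, fix $I\in\mathcal I$ and induct on $p$, the case $p=1$ being trivial. Let $k$ be a sink of $\mathcal H$. Then $f_k^{\mathcal H}=f(x_k\mid x_{-k})$, and (2) holds because $\mathcal H$ explains the data. If $k\in I$, part (a) gives $f_k^{\mathcal H}=f_k^{\mathcal G}$. The DAG $\mathcal H-k$ explains the marginals on $[p]\setminus\{k\}$, and by part (b) the induction hypothesis applies to them. Hence $f_i^{\mathcal H}=f_i^{\mathcal G}$ for $i\in I\setminus\{k\}$ as well. ∎

Graphically, imperfection splits each vertex $\zeta_I$ into one vertex per target. Let $\mathcal I^*:=\{\emptyset\}\cup\{\{i\}:i\in T\}$.

**Theorem 3.8.** *Two DAGs $\mathcal G,\mathcal H$ are in the same imperfect-$\mathcal I$-MEC if and only if $\mathcal G^{\mathcal I^*}$ and $\mathcal H^{\mathcal I^*}$ have the same skeleton and v-structures.*

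*Proof.* The v-structures containing $\zeta_{\{i\}}$ are $\zeta_{\{i\}}\to i\leftarrow j$ for the parents $j$ of $i$. So the criterion says that $\mathcal G$ and $\mathcal H$ are Markov equivalent and give each $i\in T$ the same parents. By (1), this is sufficient.

Conversely, suppose $\mathcal N_{\mathcal I}(\mathcal G)=\mathcal N_{\mathcal I}(\mathcal H)$. Then $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$. Every DAG has a faithful Gaussian density (Spirtes et al., 2000), so the two DAGs are Markov equivalent. Take a Gaussian $f$ faithful to both, and Gaussian replacement densities different from its marginals. Theorem 3.5 gives $f_i^{\mathcal G}=f_i^{\mathcal H}$ for $i\in T$. Since $f$ is causally minimal for both DAGs, these parent sets agree. ∎

**Corollary 3.9** (One experiment suffices). *Let $\mathcal I=\{\emptyset,[p]\}$, let $f$ be causally minimal for $\mathcal G$, and let Assumption 3.4 hold. Then $\mathcal H$ explains the data if and only if it contains every edge of $\mathcal G$.*

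*Proof.* By minimality, $f_i^{\mathcal H}=f_i^{\mathcal G}$ implies $\mathrm{pa}_{\mathcal G}(i)\subseteq\mathrm{pa}_{\mathcal H}(i)$. Conversely, a DAG containing $\mathcal G$ shares a topological order with it, and therefore has the same mechanisms. ∎

**Example 3.10.** For $\mathcal I=\{\emptyset,\{1\},\{2,3\}\}$, the DAGs $1\leftarrow2\to3$ and $1\leftarrow2\leftarrow3$ are equivalent under perfect and under general interventions. Imperfect interventions distinguish them.

**Example 3.11.** Assumption 3.4 cannot be dropped. Take $1\to2$, $I=\{1,2\}$ and $q_i(x_i)=f(x_i)$. Then
$$f^{(I)}=(1-\alpha_2)f(x_1,x_2)+\alpha_2f(x_1)f(x_2).$$
The DAG $2\to1$ produces the same density when the two success rates are exchanged.

### 3.3 Extension to discrete variables

Definitions 3.2 and 3.3 also apply to strictly positive probability mass functions. Here binary variables behave differently.

**Example 3.12.** In Example 3.11, let $X_1,X_2$ be binary and dependent. For every positive $g$, the equation $g(x_1\mid x_2)=\mu f(x_1\mid x_2)+c(x_1)$ has a unique solution $(\mu,c)$, which is continuous in $g$. The solution is admissible with $\mu<1$ when $q_1,q_2$ are the marginals. Hence $2\to1$ explains the data for an open set of $(q_1,q_2)$.

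With three or more states, the exceptions form a null set for every fixed $f$.

**Theorem 3.13.** *Let each variable take $r\ge3$ values, let $f$ be strictly positive and causally minimal for $\mathcal G$, and let $\mathcal I=\{\emptyset,[p]\}$. Fix any success rates. For almost every $(q_1,\dots,q_p)$, a DAG explains the data if and only if it contains every edge of $\mathcal G$.*

The proof is in Appendix A.2.

## 4. Consistent algorithm for learning from imperfect interventions

### 4.1 Preliminaries

Proposition 3.7 suggests building a causal order from the end, using the following test.

**Definition 4.1.** A node $k\in V\subseteq[p]$ is *removable from $V$* if, for each $I\in\mathcal I$, there is an admissible $(\mu,c)$ with
$$f^{(I)}(x_k\mid x_{V\setminus k})=\mu f(x_k\mid x_{V\setminus k})+c(x_k).$$

The test does not use the targets. Ordinary invariance is the case $\mu=1$.

### 4.2 Main Results

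> **Algorithm 1.**
> **Input:** the observational and interventional distributions. **Output:** a DAG $\mathcal H$.
>
> Set $V=[p]$. While $V\neq\emptyset$:
> 1. Choose any node $k$ that is removable from $V$.
> 2. Let $\mathrm{pa}_{\mathcal H}(k)$ be the set of $j\in V\setminus\{k\}$ such that $f(x_k\mid x_{V\setminus k})$ depends on $x_j$.
> 3. Delete $k$ from $V$.

**Theorem 4.2.** *Under the hypotheses of Theorem 3.5, Algorithm 1 terminates after $O(p^2)$ removability and conditional independence tests, and its output explains the data. If $f$ is causally minimal for $\mathcal G$, then $\mathrm{pa}_{\mathcal H}(i)=\mathrm{pa}_{\mathcal G}(i)$ for all $i\in T$.*

### 4.3 Implementation of Algorithm 1

Consider the discrete setting of Theorem 3.13, and write $g=f^{([p])}$. Call the model *$\beta$-nondegenerate* if:

- all entries of all mechanisms are at least $\beta$;
- all success rates lie in $[\beta,1-\beta]$;
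- for every edge $k\to j$, changing $x_k$ alone can change $f_j^{\mathcal G}(x)$ by at least $\beta$.

These conditions concern individual nodes, so paths may still cancel. Define
$$\Delta(k,S):=\min_{\mu\in[0,1],\ c\in\mathbb R^r}\big\|g(x_k\mid x_S)-\mu f(x_k\mid x_S)-c(x_k)\big\|_\infty ,$$
which is the value of a linear program.

Let $d\ge1$ bound the in-degree of $\mathcal G$. For $k\in V$ and $S\subseteq V\setminus\{k\}$ with $|S|\le d$, say that $(k,S)$ *passes in $V$ at level $\varepsilon$* if $\Delta(k,S)\le\varepsilon$ and
$$\big\|h(x_k\mid x_{S\cup W})-h(x_k\mid x_S)\big\|_\infty\le\varepsilon\quad\text{for } h\in\{f,g\},\ W\subseteq V\setminus\{k\},\ |W|\le2d.\tag{3}$$
The sample version of Algorithm 1 replaces steps 1 and 2 as follows. Among the pairs that pass at level $\varepsilon/2$ for the empirical distributions, it chooses one with $|S|$ smallest and sets $\mathrm{pa}_{\mathcal H}(k)=S$.

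**Theorem 4.3.** *Fix a $\beta$-nondegenerate model with $r\ge3$ and in-degree at most $d$. Draw $q_1,\dots,q_p$ independently and uniformly from the probability simplex. For $\delta\in(0,1)$ and a suitable $\varepsilon=\varepsilon(p,d,\beta,\delta)$, the sample version returns $\mathcal G$ with probability at least $1-\delta$ from*
$$n=(p/\beta)^{O(d)}\,\delta^{-4}\log(2/\delta)$$
*samples of each of $f$ and $g$, in time polynomial in $n$. The probability is over the samples and the $q_i$. The algorithm is not given the $\alpha_i$ or the $q_i$.*

## 5. Discussion

Perfect and general interventions identify the same equivalence class, but a natural family between them identifies a finer one. A perfect intervention destroys the dependence of a target on its parents, and a general intervention may change it arbitrarily. An imperfect intervention shrinks it by a constant factor, and this can be recognized in the data. For experimental design, unreliable perturbation of many variables at once can therefore replace many reliable experiments.

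The independence of failures matters. If all $p$ targets succeed or fail together, the experiment has density $(1-\alpha)f+\alpha\prod_iq_i$, which reveals nothing beyond $f$. Partially correlated failures and latent confounders remain open. We have not optimized the sample bound or evaluated the algorithm empirically.

## A. Proofs from Section 3

### A.1 Proofs from Section 3.2

*Proof of Lemma 3.6.* Let $X,Y$ be **independent**, with densities $f(x)$ and $f(y)$. Put
$$D(x,y)=\frac{f(x,y)}{f(x)f(y)}-1,\qquad u(x)=\frac{\mu f(x)}{g(x)},\qquad v(y)=\frac{\lambda f(y)}{g(y)},$$
$$A(x)=\frac{\mu f(x)+c(x)}{g(x)},\qquad B(y)=\frac{\lambda f(y)+b(y)}{g(y)}.$$
All five functions are $C^1$, and $u,v$ are bounded. For every $y$ we have $\mathbb E\,D(X,y)=0$ and $\mathbb E|D(X,y)|\le2$. The same holds for $D(x,Y)$. The two hypotheses express $g(x,y)/(g(x)g(y))$ as $vD+B$ and as $uD+A$. Hence
$$\big(u(x)-v(y)\big)D(x,y)=B(y)-A(x).\tag{4}$$

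It suffices to show that $A$ and $B$ equal a common constant. That constant is $1$, because $\int c=1-\mu$, and this gives the two marginal identities. Then (4) shows that $u=v$ wherever $D\neq0$. Since $1/u=1+c(x)/(\mu f(x))$ and $1/v=1+b(y)/(\lambda f(y))$, the last claim follows.

**Step 1: reductions.** By (4), $A(X)$ and $B(Y)$ are integrable, and
$$B(y)=\mathbb EA(X)+\mathbb E[u(X)D(X,y)],\qquad A(x)=\mathbb EB(Y)+\mathbb E[v(Y)D(x,Y)].$$
Thus $A$ and $B$ are bounded and have a common mean $\kappa$.

Suppose $u(x)=u(x')=s$. Then (4) gives
$$(s-v(y))\big(D(x,y)-D(x',y)\big)=A(x')-A(x).$$
The second factor on the left is continuous in $y$ and has mean zero, so it vanishes somewhere. Hence $A(x)=A(x')$. So $A$ is a function of $u$, and likewise $B$ is a function of $v$.

If $u$ is constant, it follows that $A\equiv\kappa$, and the formula for $B$ gives $B\equiv\kappa$. The case of constant $v$ is symmetric. If $u(x)-v(y)$ does not change sign, then
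$$\mathbb E[(u-v)D^2]=\mathbb E[(B-A)D]=0$$
forces both sides of (4) to vanish identically, and we are again done.

We may therefore assume that $u,v$ are nonconstant and that $u-v$ changes sign. The closures of their ranges are intervals, and these intersect in an interval $[s_0,s_1]$ with $s_0<s_1$.

**Step 2: a holomorphic function.** For complex $z$ outside the closure of the range of $u$, define
$$m_u(z)=\mathbb E\frac1{u(X)-z},\qquad F_u(z)=\frac1{m_u(z)}\,\mathbb E\frac{A(X)}{u(X)-z}.$$
The function $m_u$ has no zeros there. For nonreal $z$ its imaginary part is nonzero, and for real $z$ the integrand has constant sign. Thus $F_u$ is holomorphic, and it tends to $\kappa$ at infinity. Define $m_v,F_v$ in the same way from $v$ and $B$.

For nonreal $z$, divide (4) by $(u-z)(v-z)$ and take expectations. The left side becomes
$$\mathbb E\frac{D(X,Y)}{v(Y)-z}-\mathbb E\frac{D(X,Y)}{u(X)-z}=0,$$
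and the right side becomes $m_um_v(F_v-F_u)$. So $F_u$ and $F_v$ agree, and together they define a holomorphic function $F$ on $\mathbb C\setminus[s_0,s_1]$.

**Step 3: $F$ extends across $(s_0,s_1)$.** Let $J\subset(s_0,s_1)$ be a compact interval. Let $z=s+\mathrm i\eta$ with $s\in J$ and $0<|\eta|\le1$, and choose $y$ with $v(y)=s$. Dividing (4) by $u(x)-z$ and averaging over $x$ gives
$$\big(B(y)-F(z)\big)\,m_u(z)=\mathbb E\Big[\frac{\mathrm i\eta}{u(X)-z}\,D(X,y)\Big].\tag{5}$$
The right side has modulus at most $2$. By dominated convergence it tends to $0$ as $\eta\to0$, unless $s$ is one of the countably many atoms of $u(X)$.

Next we bound $m_u$ from below. Choose a compact interval whose image under $u$ contains $J$. On its closed unit neighborhood, $|u'|\le M$ and $f(x)\ge\gamma$ for some $M\ge1$ and $\gamma>0$. Hence $\mathbb P(|u(X)-s|\le|\eta|)\ge2\gamma|\eta|/M$, and
$$|m_u(z)|\ge\mathbb E\frac{|\eta|}{(u(X)-s)^2+\eta^2}\ge\frac\gamma M.$$
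By (5), $F$ is bounded on the nonreal part of the rectangle $R=J+\mathrm i[-1,1]$. Moreover, for almost every $s\in J$, its vertical limits from above and below both equal $B(y)$.

Apply Cauchy's formula to the two rectangles $R\cap\{\pm\operatorname{Im}z\ge\eta\}$, add the results, and let $\eta\downarrow0$. The inner horizontal sides cancel by bounded convergence. So at nonreal interior points, $F$ equals its Cauchy integral over $\partial R$, which is holomorphic throughout the interior of $R$. Thus $F$ extends across $(s_0,s_1)$. By continuity, $|F|\le\sup|B|$ on that interval.

**Step 4: the endpoints are removable.** The points $s_0,s_1$ are now isolated singularities. On bounded sets, $|m_u(z)|$ is at least a constant multiple of $|\operatorname{Im}z|$. Hence $|F(z)|\le C|\operatorname{Im}z|^{-2}$ there.

For $z$ near an endpoint $s_\ell$, average the subharmonic function $|F|^{1/4}$ over the disc with center $z$ and radius $\rho=|z-s_\ell|/2$. The average of $|\operatorname{Im}\zeta|^{-1/2}$ over any disc of radius $\rho$ is $O(\rho^{-1/2})$. Therefore $F(z)=O(|z-s_\ell|^{-2})$, and $s_\ell$ is at worst a pole. It is not a pole, because $F$ is bounded on $(s_0,s_1)$.

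**Step 5: conclusion.** The function $F$ is entire and tends to $\kappa$ at infinity, so $F\equiv\kappa$ by Liouville's theorem. Consequently the finite signed measure
$$\nu(E)=\mathbb E\big[(A(X)-\kappa)\mathbf 1\{u(X)\in E\}\big]$$
has zero Cauchy transform off the real line. By Stieltjes inversion, $\nu=0$.

Take $E=u(\{A>\kappa\})$, which is $\sigma$-compact. Since $A$ is a function of $u$, we have $u^{-1}(E)=\{A>\kappa\}$. This open set is therefore null, hence empty. As $A$ is continuous with mean $\kappa$, we get $A\equiv\kappa$. The same argument with $F_v$ gives $B\equiv\kappa$. ∎

*Proof of Proposition 3.7.* Number the nodes in a topological order of $\mathcal G$, so that $f_i:=f_i^{\mathcal G}=f(x_i\mid x_{[i-1]})$. Put $(\lambda_i,b_i)=(1-\alpha_i,\alpha_iq_i)$ for $i\in I$, and $(\lambda_i,b_i)=(1,0)$ otherwise. For each $j$, the marginal
$$g(x_{[j]})=\prod_{i\le j}(\lambda_if_i+b_i)$$
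is $C^1$ and is at least $f(x_{[j]})\prod_{i\le j}\lambda_i$.

For $j\ge k$, let $(R_j)$ be the statement that
$$\frac{g(x_{[j]})}{\mu f(x_k\mid x_{[j]\setminus k})+c(x_k)}\quad\text{does not depend on }x_k.$$
The denominator integrates to $1$ over $x_k$. So if $(R_j)$ holds, the quotient is $g(x_{[j]\setminus k})$, which is then $C^1$, and the denominator is $g(x_k\mid x_{[j]\setminus k})$. Hypothesis (2) is $(R_p)$.

Suppose $(R_j)$ holds with $j>k$. Write $z=x_{[j-1]\setminus k}$, and fix $z$ with $g(z)<\infty$. Such values of $z$ are dense. The conditional densities of $(X_k,X_j)$ given $z$ satisfy the hypotheses of Lemma 3.6, with $(\lambda,b)=(\lambda_j,b_j)$. By continuity in $z$, the lemma yields $(R_{j-1})$ and
$$\frac{b_j(x_j)}{\lambda_jf(x_j\mid z)}=\frac{c(x_k)}{\mu f(x_k\mid z)}\qquad\text{on }\ \Omega_j:=\{f(x_j\mid x_k,z)\ne f(x_j\mid z)\}.\tag{6}$$
By downward induction, (6) holds for every $j>k$, and so does $(R_k)$. The latter says that
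$$\lambda_kf_k+b_k=\mu f_k+c.\tag{7}$$

Suppose that $f_j$ depends on $x_k$ for some $j\ne k$. Then $j>k$ and $\Omega_j$ is a nonempty open set. On it, the left side of (6) has zero derivative in $x_j$, so Assumption 3.4 forces $j\notin I$. Then $b_j=0$, so $c$ vanishes somewhere, and admissibility gives $(\mu,c)=(1,0)$. If $k$ were in $I$, (7) would now give $q_k=f_k$, contrary to Assumption 3.4. We have shown:
$$\text{if } j\neq k \text{ and } f_j \text{ depends on } x_k,\text{ then } j\notin I\text{ and }k\notin I.\tag{8}$$

If $k\in I$, then by (8) $f_k$ is the only factor of $f$ that involves $x_k$. This proves (a).

For (b), integrate the last expression in (1) over $x_k$. By (8), the factors indexed by $I\setminus\{k\}$ do not involve $x_k$. If $k\in I$, then by (a) its factor has mean $1$ under $f(x_k\mid x_{-k})$. In either case,
$$g(x_{-k})=f(x_{-k})\prod_{i\in I\setminus k}\big(\lambda_i+b_i/f_i\big).$$
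For $i\in I\setminus\{k\}$, (8) also gives $f_i=f(x_i\mid x_{[i-1]\setminus k})$. So this is equation (1) for the complete DAG on $[p]\setminus\{k\}$ with the inherited order. ∎

### A.2 Proofs from Section 3.3

We use the notation of Section 4.3 and number the nodes topologically. Write $g_i=(1-\alpha_i)f_i^{\mathcal G}+\alpha_iq_i$. In a $\beta$-nondegenerate model, $r\le1/\beta$ and $g_i\ge\beta^2$. Hence every assignment to $m$ variables has probability at least $\beta^{2m}$ under both $f$ and $g$.

Call $(k,U)$ a *witness* if $k\notin U$, the largest element $j$ of $U$ is a child of $k$, and $\mathrm{pa}(k)\cup\mathrm{pa}(j)\subseteq U\cup\{k\}$.

**Lemma A.1.** *In a $\beta$-nondegenerate model with $r\ge3$ and independent uniform $q_i$, every witness satisfies*
$$\mathbb P\big(\Delta(k,U)\le\varepsilon\big)\le14\,\beta^{-2|U|-6}\sqrt\varepsilon .$$

*Proof.* Condition on all $q_i$ with $i\neq k$. By nondegeneracy, there are an assignment $z$ to $U\setminus\{j\}$, a state $y$ of $X_j$, and states $a_1,a_2$ of $X_k$ with
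$$g_j(y\mid a_1,z)-g_j(y\mid a_2,z)\ge\beta^2.$$
Choose $y'$ with $g_j(y'\mid a_1,z)\le g_j(y'\mid a_2,z)$. Put $\ell_a=g_j(y\mid a,z)/g_j(y'\mid a,z)$. Then $\ell_{a_1}-\ell_{a_2}\ge\beta^2$.

Let $w_a=g_k(a\mid z)$. Because $(k,U)$ is a witness, $g_k$ and $g_j$ factor out of the sum defining $g(x_k,x_U)$. Thus
$$g(a,y',z)=\theta_aw_a,\qquad g(a,y,z)=\ell_a\theta_aw_a,$$
where $\theta_a\ge\beta^{2|U|+2}$, and neither $\theta$ nor $\ell$ depends on $q_k$.

The vector $f(\cdot\mid y,z)-f(\cdot\mid y',z)\in\mathbb R^r$ sums to zero. Since $r\ge3$, it is orthogonal to a nonconstant vector $\varphi$, which we shift and scale to have minimum $0$ and maximum $1$. Define
$$Q:=g(y,z)\,g(y',z)\sum_a\varphi_a\big[g(a\mid y,z)-g(a\mid y',z)\big].$$
Orthogonality gives $|Q|\le2r\Delta(k,U)$. Expanding the definition gives
$$Q=\sum_{a<a'}(\varphi_a-\varphi_{a'})(\ell_a-\ell_{a'})\,\theta_a\theta_{a'}\,w_aw_{a'}.$$

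Some pair $a,a'$ has $|\varphi_a-\varphi_{a'}|\,|\ell_a-\ell_{a'}|\ge\beta^2/6$. If $|\varphi_{a_1}-\varphi_{a_2}|\ge1/3$, take $a_1,a_2$. Otherwise, some state where $\varphi$ is $0$ or $1$ differs in $\varphi$ by at least $1/3$ from both $a_1$ and $a_2$. That state differs in $\ell$ by at least $\beta^2/2$ from one of them.

For this pair, condition on $\sigma=q_k(a)+q_k(a')$ and on the other entries of $q_k$. Then $t=q_k(a)/\sigma$ is uniform on $[0,1]$. The function $Q$ is quadratic in $t$, with leading coefficient of modulus at least $K=\beta^{4|U|+8}\sigma^2/6$. If $|Q|\le2r\varepsilon$, then $t$ is within $\sqrt{2r\varepsilon/K}$ of one of its two complex roots. This has probability at most $4\sqrt{2r\varepsilon/K}$.

Finally, $\sigma\sim\mathrm{Beta}(2,r-2)$, so $\mathbb E[1/\sigma]=r-1$. Averaging over $\sigma$ and using $r\le1/\beta$ gives the bound. ∎

*Proof of Theorem 3.13.* The model is $\beta$-nondegenerate for some $\beta>0$. By Lemma A.1, for almost every $q$, all witnesses have $\Delta(k,U)>0$. Fix such a $q$.

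Let $V$ be an ancestral set of $\mathcal G$, and suppose $k\in V$ has a child in $V$. Let $j$ be the largest such child, and put $U=(V\cap[j])\setminus\{k\}$. Then $(k,U)$ is a witness. Also $h(x_k\mid x_{V\setminus k})=h(x_k\mid x_U)$ for $h\in\{f,g\}$, since no later factor involves $x_k$. Thus $\Delta(k,V\setminus k)>0$.

Now let $\mathcal H$ explain the data, and let $k$ be a sink of $\mathcal H$. Then $\Delta(k,[p]\setminus k)=0$, so $k$ is a sink of $\mathcal G$, and $f_k^{\mathcal H}=f(x_k\mid x_{-k})=f_k^{\mathcal G}$. Deleting $k$ and repeating shows that all mechanisms agree. The result now follows from (1) and the argument for Corollary 3.9. ∎

## B. Proofs from Section 4

### B.1 Proof of Theorem 4.2

By Proposition 3.7(b) and induction, at every stage the marginals on $V$ arise from imperfect interventions in a single DAG on $V$. The remaining targets keep their mechanisms, and Assumption 3.4 still holds. A sink of that DAG is removable, so step 1 always succeeds. Each of the $p$ rounds uses $O(p)$ tests.

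The chain rule gives $f\in\mathcal M(\mathcal H)$. When a node $k\in T$ is deleted, Proposition 3.7(a) gives $f_k^{\mathcal H}=f(x_k\mid x_{V\setminus k})=f_k^{\mathcal G}$. By Theorem 3.5, $\mathcal H$ explains the data. Under causal minimality, step 2 returns exactly $\mathrm{pa}_{\mathcal G}(k)$ for each such $k$. ∎

### B.2 Proof of Theorem 4.3

**Lemma B.1.** *Let $V$ be ancestral, and suppose $(k,S)$ passes in $V$ at level $\varepsilon$. If $k$ has a child in $V$, then some witness $(k,U)$ with $|U|\le3d$ has $\Delta(k,U)\le3^{d+1}\varepsilon$.*

*Proof.* Let $j$ be the largest child of $k$ in $V$. Suppose $s=\max S$ exceeds $j$, and put $S'=S\setminus\{s\}$. The node $s$ comes after $S'\cup\{k\}$ and is not a child of $k$. So for $h\in\{f,g\}$,
$$h(x_k\mid x_{S'\cup\mathrm{pa}(s)})=h(x_k\mid x_{S\cup\mathrm{pa}(s)}).$$
By (3), this is within $\varepsilon$ of $h(x_k\mid x_S)$. Averaging over $x_{\mathrm{pa}(s)\setminus S'}$ given $x_{S'}$ yields
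$$\|h(x_k\mid x_{S'})-h(x_k\mid x_S)\|_\infty\le\varepsilon.$$
Hence $\Delta(k,S')\le3\varepsilon$. In addition, for every $W$ in (3), $h(x_k\mid x_{S\cup W})$ is within $2\varepsilon$ of $h(x_k\mid x_{S'})$. Averaging over $x_s$ when $s\notin W$ shows the same for $h(x_k\mid x_{S'\cup W})$. So $(k,S')$ passes at level $3\varepsilon$.

After at most $d$ such deletions, we have $S\subseteq[j]$ and the pair passes at level $3^d\varepsilon$. Let $W=(\mathrm{pa}(k)\cup\mathrm{pa}(j)\cup\{j\})\setminus\{k\}$, which has at most $2d$ elements. With $U=S\cup W$, the pair $(k,U)$ is a witness, and (3) gives $\Delta(k,U)\le3^{d+1}\varepsilon$. ∎

*Proof of Theorem 4.3.* Set
$$\varepsilon=\frac{\delta^2\beta^{12d+12}}{784\cdot3^{d+1}p^{6d+2}}.$$
There are at most $p^{3d+1}$ witnesses with $|U|\le3d$. By Lemma A.1, with probability at least $1-\delta/2$ all of them have $\Delta(k,U)>3^{d+1}\varepsilon$.

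By Hoeffding's inequality and a union bound, the stated sample size estimates every marginal probability on at most $3d+1$ variables to within $\varepsilon\beta^{6d}/16$, with probability at least $1-\delta/2$. Each conditioning event has probability at least $\beta^{6d}$. So every conditional probability used by the algorithm is accurate to within $\varepsilon/4$.

Assume both events hold, and suppose the current set $V$ is ancestral. For each sink $k$ of the induced subgraph $\mathcal G_V$, the pair $(k,\mathrm{pa}(k))$ passes at level $0$, so it passes empirically at level $\varepsilon/2$. Conversely, a pair $(k,S)$ that passes empirically also passes at level $\varepsilon$ for the true distributions. By Lemma B.1, $k$ is then a sink of $\mathcal G_V$.

Taking $W=\mathrm{pa}(k)$ in (3) shows that $f_k^{\mathcal G}$ is within $\varepsilon<\beta/2$ of a function of $(x_k,x_S)$. Nondegeneracy forces $\mathrm{pa}(k)\subseteq S$. Since the algorithm minimizes $|S|$, it selects a sink together with its true parents. Deleting this sink leaves $V$ ancestral, so by induction the output is $\mathcal G$.

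The algorithm computes $(pr)^{O(d)}$ empirical probabilities and solves $p^{O(d)}$ linear programs of size $r^{O(d)}$. This takes time polynomial in $n$. ∎
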